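# Loss Thresholds for the Convergence of Polynomial Feedback Laws, and Their Sharpness for Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data driven methods fit a feedback law to the optimal one in mean square along optimal trajectories. We ask how small this loss must be, in terms of the degree $n$ of a polynomial ansatz, to force convergence of the closed loop trajectories and costs. We consider problems in $\mathbb R^d$ with $C^2$ data, almost everywhere positive state cost and bounded optimal trajectories. The value function is assumed to be semiconcave and $C^2$ near almost every initial state, so kinks are allowed. On bounded time intervals, convergence in measure with respect to the initial state holds if the loss is of smaller order than $n^{-1}$ for $d=1$, $n^{-3/2}$ for $d=2$, $n^{-2}\log^2n$ for $d=3$, and $n^{-2}$ for $d\ge4$. These thresholds are sharp for every fully actuated problem in this class. We also prove that the minimal loss is $O(n^{-2})$ despite the kinks. Hence unpenalized regression converges in measure for $d\le3$. For $d\ge4$ we obtain convergence with a polynomially small ridge term, outside a sparse set of degrees.

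**Key words.** optimal feedback control, data driven methods, non-smooth value function, polynomial regression, branching flows.

**AMS subject classifications.** 49L12, 49N35, 93B52, 41A10.

## 1. Introduction

Regression on open loop solutions is a widely used way of constructing feedback laws, and polynomials are a common ansatz [1, 8]. The quantity which is minimized is a mean square error. Its relation to closed loop performance is delicate, because the learned trajectories may gather exactly where the error is large. Accurately trained controllers that settle at spurious steady states are reported in [14], and worst case lower bounds for imitation learning in discrete time are proved in [15].

Known guarantees therefore rest on more than the loss. The performance bound in [9] uses the $W^{1,\infty}$ error of the value function. The $L^p$ estimates in [12] concern mollifications, which preserve semiconcavity, and a parametrization with this property is developed in [13]. Kunisch and Vásquez-Varas [11] treat regression for $C^2$ value functions, with a penalty that enforces compactness in $C^1$. For the non-differentiable value function of their obstacle problem, they have a guarantee only for the Averaged Feedback Learning Scheme, which minimizes the closed loop cost itself.

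We ask what the regression loss of [11] guarantees on its own: *how small must it be for a polynomial of degree $n$ to give a nearly optimal feedback from most initial states?* Passing to the uniform norm by an inverse inequality requires a loss $o(n^{-d})$. Under Hypothesis 3.1, which asks for $C^2$ data and allows kinks of the value function, we show that $o(\varepsilon_d(n))$ suffices, where

$$
\varepsilon_d(n)=\begin{cases} n^{-1}, & d=1,\\ n^{-3/2}, & d=2,\\ n^{-2}\log^2 n, & d=3,\\ n^{-2}, & d\ge 4.\end{cases}\tag{1.1}
$$

For fully actuated systems $O(\varepsilon_d(n))$ never suffices. At that price a polynomial can collect a fixed fraction of the trajectories in a tree of thin tubes and lead them into small traps.

Under the same hypothesis the minimal loss is $O(n^{-2})$. This lies below the threshold for $d\le3$, in dimension three only by the logarithm, and it is critical for $d\ge4$. We deduce convergence results for regression with non-differentiable value functions. Convergence is always in measure, which is weaker than the $L^1$ and $L^\infty$ convergence in [11], and the loss is the exact integral rather than a sample average.

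Some of the ideas have precedents. Stability estimates for flows in terms of integral norms, such as [4], require bounded compression of both flows, which is not available here. Dimension dependent thresholds for the uniqueness of trajectories of Sobolev vector fields are reviewed in [10], and our tree is related to the dyadic construction by which Kumar concentrates trajectories there. The $O(n^{-2})$ bound adapts a mollification and convexity argument of Evans and Gomes [6] for Mather measures. To our knowledge the thresholds (1.1) are new.

Section 2 states the control problem and Section 3 the method and the hypotheses. The main results are stated and proved in Section 4. Section 5 verifies the hypotheses for the obstacle problem. Auxiliary facts are collected in the Appendix.

## 2. Control problem

For $\beta>0$ and $B\in\mathbb R^{d\times m}$ we consider

$$
V(y_0)=\inf_{u\in L^2((0,\infty);\mathbb R^m)}\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=y_0. \tag{2.1}
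$$

At its points of differentiability $V$ satisfies $H(x,\nabla V(x))=0$, where

$$
H(x,p)=\frac1{2\beta}|B^\top p|^2-p\cdot f(x)-\ell(x).
$$

A function $v$ defines the feedback law $u_v=-\beta^{-1}B^\top\nabla v$. We write $y(t;y_0,u_v)$ for the solution of $y'=f(y)+Bu_v(y)$, $y(0)=y_0$. Its cost up to time $T$ is

$$
\mathcal V_T(y_0,u_v)=\int_0^T\Big(\ell(y)+\frac\beta2|u_v(y)|^2\Big)dt .
$$

## 3. Regression along optimal trajectories

Let $\Omega=(-1,1)^d$ and let $\omega\Subset\Omega$ be a nonempty open set of initial conditions. We denote by $\mathbb P_n$ the polynomials of degree at most $n$ in each variable, and by $\mathcal R$ the largest open set on which $V$ is $C^2$.

**Hypothesis 3.1.**

(a) The functions $f$ and $\ell\ge0$ are $C^2$, and $\ell>0$ almost everywhere in $\omega$.

(b) The infimum in (2.1) is finite and attained, and $V$ is locally semiconcave. The optimal trajectories from $\omega$ remain in a compact set $\Gamma\subset\Omega$.

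(c) Almost every point of $\omega$ belongs to $\mathcal R$.

Proposition 5.1 shows that for stabilization problems it is enough to know that $V$ is $C^2$ near the origin.

The open set $\omega_0=\omega\cap\mathcal R\cap\{\ell>0\}$ has full measure in $\omega$. By Lemma A.1, the optimal trajectory $y^*(\cdot;y_0)$ from $y_0\in\omega_0$ is unique, stays in $\mathcal R$, and solves $y'=b(y)$ with $b=f+Bu_V$. The loss introduced in [11] is

$$
L_T(v)=\frac1{2\beta|\omega|}\int_\omega\int_0^T\big|B^\top\nabla(v-V)(y^*(t;y_0))\big|^2dt\,dy_0=\int g\,|B^\top\nabla(v-V)|^2dx. \tag{3.1}
$$

By the same lemma the density $g$ is bounded and supported in $\Gamma$. It is bounded away from zero on compact subsets of the open set $\mathcal G=y^*([0,T];\omega_0)$.

**Method 3.2.** Given $n$, $T$ and $\alpha_n\ge0$, let $v_{n,T}$ be a minimizer of $L_T(v)+\alpha_n\|v\|_{L^2(\Omega)}^2$ over $\mathbb P_n$.

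**Definition 3.3.** For $y_0\in\omega_0$ set

$$
\mathcal E_T(y_0,v)=\max_{0\le t\le T}|y(t;y_0,u_v)-y^*(t;y_0)|+|\mathcal V_T(y_0,u_v)-\mathcal V_T(y_0,u_V)|,
$$

with the value $\infty$ if the closed loop trajectory leaves $\Omega$ by time $T$. A sequence $(v_n)$ is *$T$-consistent* if $\mathcal E_T(\cdot,v_n)\to0$ in measure on $\omega$.

## 4. Convergence analysis

We state the results first. Hypothesis 3.1 is in force throughout this section. The constants $c,C>0$ may depend on the problem, on $d$ and on $T$, but not on $n$.

**Theorem 4.1.** *Let $T>0$ and let $K\subset\omega_0$ be compact. There are $C$ and $\eta_n\to0$ such that, for large $n$ and every $v\in\mathbb P_n$,*

$$
\big|\{y_0\in K:\ \mathcal E_T(y_0,v)>Cn^{-1/2}\}\big|\le C\,\frac{L_T(v)}{\varepsilon_d(n)}+\eta_n .
$$

*In particular, every sequence $v_n\in\mathbb P_n$ with $L_T(v_n)=o(\varepsilon_d(n))$ is $T$-consistent.*

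**Theorem 4.2.** *Let $\operatorname{rank}B=d$ and $T>0$. There is a sequence $v_n\in\mathbb P_n$ with $L_T(v_n)=O(\varepsilon_d(n))$ which is not $T$-consistent. Moreover, for large $n$ there is $Y_n\subset\omega$ with $|Y_n|\ge c$ such that*

$$
\mathcal V_t(y_0,u_{v_n})\ge ct\qquad\text{for all } y_0\in Y_n \text{ and all } t>0 .
$$

**Theorem 4.3.** *For every $T>0$ we have $\min_{\mathbb P_n}L_T\le Cn^{-2}$.*

**Theorem 4.4.** *(a) Let $d\le3$ and $0\le\alpha_n\le n^{-2}$. Then $(v_{n,T})_n$ is $T$-consistent for every $T$, and there are horizons $T_n\to\infty$ such that*

$$
\mathcal V_{T_n}(\cdot,u_{v_{n,T_n}})\to V\quad\text{in measure on }\omega. \tag{4.1}
$$

*(b) Let $d\ge4$ and $\alpha_n=n^{-\sigma}$ with any fixed $\sigma\ge2$. There are $T_n\to\infty$ and $\mathcal N\subset\mathbb N$ with $\#(\mathcal N\cap[1,N])\le N^{o(1)}$ such that (4.1) holds along $n\notin\mathcal N$.*

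We begin with two preparations.

*A reference polynomial.* Let $W$ be the product of $V$ with a function in $C_c^\infty(\Omega)$ that equals $1$ near $\Gamma$. With the kernel $\rho_n$ of Lemma A.2, let $p_n\in\mathbb P_n$ be the polynomial that equals $\rho_n*W$ on $\Omega$. Then

$$
\nabla p_n-\nabla V=o(n^{-1})\quad\text{uniformly on compact subsets of }\mathcal G. \tag{4.2}
$$

Indeed, for $x$ in such a set and any $\eta>0$,

$$
|\nabla W(x-z)-\nabla W(x)+\nabla^2W(x)z|\le\eta|z|+C_\eta|z|^2 .
$$

Since $\rho_n$ is even with second moment $O(n^{-2})$, integration gives (4.2).

*Comparison of trajectories.* Given a compact $K\subset\omega_0$, choose an open $U$ with $y^*([0,T];K)\subset U\Subset\mathcal G$. We extend $b$ from $U$ to a bounded, globally Lipschitz field. For $y_0\in K$ and a polynomial $v$ write

$$
e=u_v-u_V,\qquad y=y(\cdot;y_0,u_v),\qquad D(t)=\int_0^t|e(y(s))|\,ds,
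$$

so that $y'=b(y)+Be(y)$ in $U$. By Gronwall's lemma there are $\bar r,C_1>0$, independent of $y_0$ and $v$, such that for $t\le T$

$$
|y(t)-y^*(t;y_0)|\le C_1D(t)\qquad\text{as long as }D(t)\le\bar r . \tag{4.3}
$$

We take $\bar r$ so small that the $2C_1\bar r$-neighborhood of $y^*([0,T];K)$ lies in $U$. Since $\ell$ and $u_V$ are Lipschitz on $U$,

$$
\mathcal E_T(y_0,v)\le C\int_0^T\big(|e(y)|+|e(y)|^2\big)dt\qquad\text{if }D(T)\le\bar r. \tag{4.4}
$$

### Proof of Theorem 4.1

*Step 1: cells.* Let $h=1/n$. A *cell* is a cube of the grid $h\mathbb Z^d$ contained in $U$. For a cell $Q$ put $M_Q=\sup_Q|e|$. We claim that, uniformly in $v$,

$$
S:=h^d\sum_QM_Q^2\le CL_T(v)+o(h^2). \tag{4.5}
$$

The components of $q=u_v-u_{p_n}$ belong to $\mathbb P_n$. The one dimensional Sobolev inequality, applied in each variable, gives

$$
h^d\sup_Q|q|^2\le C\sum_{\nu\in\{0,1\}^d}h^{2|\nu|}\|\partial^\nu q\|_{L^2(Q)}^2 .
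$$

Take $U\Subset U_1\Subset\mathcal G$. By Bernstein's inequality (A.3), the sum over $Q$ is at most $C\|q\|_{L^2(U_1)}^2$. Now (4.2) and the lower bound for $g$ on $U_1$ yield (4.5).

*Step 2: stopping.* By Lemma A.1, $b_0=\inf_U|b|>0$. Fix $c_0\in(0,1]$ with $4|B|c_0\le b_0$, and set

$$
r_*=h^{1/2}\ \ (d\le2),\qquad r_*=h^{3/4}\ \ (d=3),\qquad r_*=h\ \ (d\ge4).
$$

We stop the trajectory at the first time $\tau\in[0,T]$ at which $|e(y(\tau))|\ge c_0$ or $D(\tau)=r_*$. Let $K_1,K_2\subset K$ be the sets of initial conditions stopped for the first and the second reason. Elsewhere in $K$, (4.4) gives $\mathcal E_T\le Cr_*\le Cn^{-1/2}$. In view of (4.5) it suffices to prove

$$
|K_1|+|K_2|\le CS/\varepsilon_d(n). \tag{4.6}
$$

We use the following two facts.

(S) *Before being stopped, a trajectory spends a time at most $Ch$ in any cell.*

Indeed, its speed is bounded and $b$ is Lipschitz. On an interval of small fixed length starting at $t'$, the component of $y'$ along $b(y(t'))$ is therefore at least $b_0/2$. A bounded number of such intervals covers $[0,T]$.

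(P) *Let $h\le r\le r_*$. Every measurable $A\subset K$ contains at least $c|A|r^{1-d}$ points such that no cell meets the closed $C_1r$-neighborhoods of two of their optimal trajectories on $[0,T]$.*

Indeed, suppose that a cell meets the neighborhoods belonging to $y_0$ and $y_1$. Then $|y^*(t;y_0)-y^*(s;y_1)|\le Cr$ for some $s,t\in[0,T]$. Flowing backwards for time $t$ shows that $y_0$ is within $Cr$ of the integral curve of the extended field through $y_1$, taken over $[-T,T]$. For fixed $y_1$ these points $y_0$ fill a set of measure at most $Cr^{d-1}$. For a maximal admissible family these sets cover $A$, which proves (P).

By (4.3), the closed loop trajectories starting from the points in (P) visit disjoint collections of cells as long as $D\le r$.

*Step 3: counting at one scale.* Apply (P) to $K_1$ with $r=r_*$. Each selected trajectory meets a cell with $M_Q\ge c_0$. Hence

$$
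|K_1|\le CS\,h^{-d}r_*^{\,d-1}\le CS/\varepsilon_d(n)
$$

in every dimension. For $y_0\in K_2$, the Cauchy–Schwarz inequality and (S) give

$$
r_*^2\le T\int_0^\tau|e(y)|^2dt\le Ch\sum_{Q\text{ visited}}M_Q^2 .
$$

Summing over the family provided by (P), we obtain

$$
|K_2|\le CS\,h^{1-d}r_*^{\,d-3}.
$$

This proves (4.6) for $d\ne3$.

*Step 4: the logarithm for $d=3$.* Let $J=\lfloor\frac14\log_2n\rfloor$ and $r_j=2^jh\le r_*$ for $0\le j\le J$. For $y_0\in K_2$ let $t_j$ be the first time with $D(t_j)=r_j$, and define

$$
A_j=\{y_0\in K_2:\ t_j-t_{j-1}\le2T/J\},\qquad 1\le j\le J .
$$

Every point of $K_2$ lies in at least $J/2$ of these sets.

Let $y_0\in A_j$. The integral of $|e(y)|$ over $[t_{j-1},t_j]$ equals $r_j/2$, and cells with $M_Q<r_jJ/(8T)$ contribute at most $r_j/4$ to it. By (S), the remaining visited cells satisfy $r_j/4\le Ch\sum M_Q$. Applying (P) to $A_j$ with $r=r_j$ gives

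$$
|A_j|\le Ch\,r_j\sum_{Q:\ M_Q\ge r_jJ/(8T)}M_Q .
$$

For a fixed cell, the $r_j$ with $r_j\le8TM_Q/J$ add up to at most $16TM_Q/J$. Therefore

$$
\frac J2|K_2|\le\sum_j|A_j|\le\frac{Ch}J\sum_QM_Q^2=\frac{CS}{Jh^2},
$$

which is (4.6). The last assertion of the theorem follows by exhausting $\omega_0$ with compact sets. ∎

### Proof of Theorem 4.3

We show that $L_T(p_n)\le Cn^{-2}$. Put $\varphi=p_n-V$. Expanding $H(x,\cdot)$ at $\nabla V(x)$ gives, on $\mathcal R$,

$$
H(x,\nabla p_n)=-b\cdot\nabla\varphi+\frac1{2\beta}|B^\top\nabla\varphi|^2 .
$$

Along an optimal trajectory from $\omega_0$ it follows that

$$
\frac1{2\beta}\int_0^T|B^\top\nabla\varphi(y^*)|^2dt=\int_0^TH(y^*,\nabla p_n(y^*))\,dt+\varphi(y^*(T))-\varphi(y_0).
$$

We integrate over $\omega$ and use (A.2) to get

$$
L_T(p_n)\le C\int_\Gamma\big(H(x,\nabla p_n)^++|p_n-W|\big)dx. \tag{4.7}
$$

By semiconcavity, $W$ is Lipschitz and $\nabla^2W$ is a finite measure. Hence

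$$
\|\nabla W(\cdot-z)-\nabla W\|_{L^1}\le C|z|,\qquad\|W(\cdot+z)+W(\cdot-z)-2W\|_{L^1}\le C|z|^2. \tag{4.8}
$$

As $\rho_n$ is even, the second estimate gives $\|p_n-W\|_{L^1(\Omega)}\le Cn^{-2}$.

For the other term in (4.7), Jensen's inequality yields

$$
H(x,\nabla p_n(x))\le\int\rho_n(z)\,H(x,\nabla W(x-z))\,dz .
$$

For $x\in\Gamma$ and almost all small $z$ we may subtract $H(x-z,\nabla W(x-z))=0$. A Taylor expansion of $f$ and $\ell$ then gives, almost everywhere,

$$
H(x,\nabla W(x-z))\le-\big(Df(x)^\top\nabla W(x)+\nabla\ell(x)\big)\cdot z+C|z|^2+C|z|\,|\nabla W(x-z)-\nabla W(x)| .
$$

After enlarging $C$ this holds without the smallness of $z$, since the left side is bounded. The linear term integrates to zero against $\rho_n$. By the first estimate in (4.8),

$$
\int_\Gamma H(x,\nabla p_n)^+dx\le C\int|z|^2\rho_n(z)\,dz\le Cn^{-2}.\qquad ∎
$$

### Proof of Theorem 4.2

*Step 1: coordinates.* Since $b$ is $C^1$ and nonzero on $\omega_0$, the flow box theorem provides $\delta\in(0,1)$, an open set $N\Subset\omega_0$ and a bi-Lipschitz $C^1$ diffeomorphism $\Psi:\overline N\to[-3\delta,3\delta]^d$ with $D\Psi\,b=e_1$. Shrinking $\delta$, we may assume that $y^*(t_1;N)$ has positive distance from $N$ for some $t_1\le T$. As $\ell\ge c$ on $N$, it suffices to keep a set of trajectories of measure at least $c$ in $N$ forever.

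Write $\xi=\Psi(y)=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. We take

$$
v_n=p_n+\rho_n*(w\circ\Psi)\in\mathbb P_n,
$$

where $w$ is smooth and compactly supported in the open box. In $N$ the closed loop equation becomes

$$
\xi'=e_1-G(\xi)\nabla w(\xi)+\zeta(\xi),\qquad G=\beta^{-1}D\Psi\,BB^\top D\Psi^\top. \tag{4.9}
$$

The matrix $G$ is bounded, and uniformly positive definite because $\operatorname{rank}B=d$. With $X=\nabla(w\circ\Psi)$, extended by zero,

$$
|\zeta|\le C|\nabla p_n-\nabla V|+C|\rho_n*X-X| .
$$

Let $R=8d$. Constants $R_1,\lambda\ge1$, $\eta\le1/8$ and $\kappa\ge1$ will be chosen in this order. We put $h=\kappa/n$ and take $n$ large. In Steps 2–4 the constants $c,C$ do not depend on $\lambda,\eta,\kappa$.

*Step 2: tubes and traps.* Fix a smooth nondecreasing $\phi$ with $\phi=-1$ on $(-\infty,\frac12]$, $\phi=0$ on $[\frac32,\infty)$ and $\phi'(1)=1$. Let $d\ge2$ and

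$$
J=\lfloor\tfrac12\log_2(1/h)\rfloor,\qquad r_j=4R\,2^jh\quad(0\le j\le J).
$$

Choose a cube in $[0,\delta]^{d-1}$ whose side is a multiple of $r_J$ and at least $\delta/2$. Let $\mathcal D_j$ be its partition into cubes $Q$ of side $r_j$, with centers $z_Q$.

Divide $[0,\delta]$ into consecutive stages $[s_j,s_{j+1}]$, $0\le j<J$, of lengths

$$
\tau_j=\frac{\delta\,\theta^j}{\sum_{i<J}\theta^i},\qquad\theta=\sqrt2\ \ (d=2),\qquad\theta=1\ \ (d=3),\qquad\theta=1/\sqrt2\ \ (d\ge4).
$$

With $a_j=r_j/\tau_j$ we have

$$
\tau_j\ge ch^{1/4},\qquad h\le a_j\le Ch^{1/4},\qquad 1\le a_{j+1}/a_j\le3. \tag{4.10}
$$

For $Q\in\mathcal D_j$ with parent $Q'\in\mathcal D_{j+1}$, let $c_Q$ and $\varrho_j$ be the affine functions on $[s_j,s_{j+1}]$ with

$$
c_Q(s_j)=z_Q,\quad c_Q(s_{j+1})=z_{Q'}+\frac{4h}{r_j}(z_Q-z_{Q'}),\quad\varrho_j(s_j)=Rh,\quad\varrho_j(s_{j+1})=h .
$$

Their slopes are at most $Ca_j$. The open ball with center $c_Q(s)$ and radius $2\varrho_j(s)$ lies in $Q$ at both ends of the stage, hence throughout by convexity. In stage $j$ define

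$$
F_Q(s,z)=\frac{|z-c_Q(s)|}{\varrho_j(s)},\qquad w=\lambda a_jh\,\chi_j(s)\sum_{Q\in\mathcal D_j}\phi(F_Q).
$$

Here $\chi_j\in C_c^\infty((s_j,s_{j+1}))$ equals $1$ on $[s_j+h,s_{j+1}-h]$, and $|\chi_j^{(i)}|\le Ch^{-i}$ for $i\le2$. The summands have disjoint supports.

For $Q\in\mathcal D_J$ we add to $w$ the trap $\lambda h\,\phi(F_Q)$, where now

$$
F_Q(\xi)=h^{-1}|\xi-\xi_Q|-R_1,\qquad\xi_Q=(2\delta,z_Q).
$$

The traps are disjoint since $h\ll r_J$. Elsewhere $w=0$. For $d=1$ there is no variable $z$, the stages are omitted, and there is a single trap.

Let $a(s)$ equal $a_j$ in stage $j$, $1$ for $|s-2\delta|\le(R_1+2)h$, and $0$ otherwise. Then

$$
|\nabla w|+h|\nabla^2w|\le C\lambda\,a(s). \tag{4.11}
$$

*Step 3: the polynomial approximation.* Define

$$
\bar a(s)=\sup_{s'}a(s')\big(1+|s-s'|/h\big)^{-2}\le1 .
$$

By (4.10), $\bar a\le3a_j$ in stage $j$, since non-adjacent stages and the traps contribute at most $Ch^{3/2}$. The integral of $\bar a$ over the complement of the stages is at most $Ch$.

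We claim that, for $\kappa$ large and then $n$ large,

$$
|\zeta(s,z)|\le\eta\,(\bar a(s)+h). \tag{4.12}
$$

Let $\Psi(y)=(s,z)$ and $\epsilon\in(0,1)$. By (4.11) and the uniform continuity of $D\Psi$,

$$
|X(y')-X(y)|\le C\lambda\bar a(s)\cdot\begin{cases}\epsilon+o(1),&|y'-y|\le\epsilon h,\\ (1+|y'-y|/h)^2,&\text{for all }y'.\end{cases}
$$

The second moment bound for $\rho_n$ now gives

$$
|\rho_n*X-X|(y)\le C\lambda\bar a(s)\big(\epsilon+o(1)+(\epsilon\kappa)^{-2}\big).
$$

Choosing $\epsilon$ small and then $\kappa$ large, and using (4.2), we obtain (4.12).

*Step 4: the dynamics.* Let $Y_n$ be the preimage under $\Psi$ of

$$
\{(s,z):\ -\delta<s<0,\ \ |z-z_Q|<Rh/4\text{ for some }Q\in\mathcal D_0\}.
$$

Since $r_0=4Rh$, we have $|Y_n|\ge c$. We follow a trajectory from $Y_n$ up to $s_*=2\delta-(R_1+2)h$. In this range $s'\ge\frac12$, by (4.9)–(4.12).

Outside the stages $w=0$ for $s\le s_*$. There $z$ changes in total by at most $2\eta\int(\bar a+h)\,ds\le C\eta h\le h$, provided that $\eta$ is small. Thus the trajectory enters stage $0$ with $F_Q\le\frac12$ for some $Q\in\mathcal D_0$.

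Suppose that it enters stage $j$ with $F_Q\le\frac12$. Where $0<F_Q\le2$ we have

$$
|\partial_sF_Q|\le Ca_j/h,\qquad c/h\le|\nabla F_Q|\le C/h,\qquad|\zeta|\le a_j .
$$

Hence $F_Q$ changes at a rate at most $C\lambda a_j/h$. Across each of the two end layers of width $h$ it changes by $O(\lambda a_j)=o(1)$. Between these layers, at points with $F_Q=1$,

$$
\frac{dF_Q}{dt}=\partial_sF_Q-\lambda a_jh\,\nabla F_Q\cdot G\nabla F_Q+\zeta\cdot\nabla F_Q\le(C-c\lambda)\frac{a_j}h<0
$$

if $\lambda$ is large. The trajectory therefore leaves the stage with $F_Q\le2$. At that moment

$$
|z-z_{Q'}|\le2h+2h\sqrt{d-1}\le Rh/2,
$$

which is the entrance condition for the next stage. By induction the trajectory reaches $s=s_*$ with $|z-z_Q|\le Rh$ for some $Q\in\mathcal D_J$. There the trap function satisfies $2\le F_Q\le R+2$.

Let $\nu=(\xi-\xi_Q)/|\xi-\xi_Q|$ and recall that $|\zeta|\le\frac14$. As long as $\nu\cdot e_1\le-\frac34$ and $F_Q\ge1$,

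$$
-h\frac{dF_Q}{dt}\ge\frac12+c\lambda\phi'(F_Q),\qquad|\xi'|\le\frac54+C\lambda\phi'(F_Q).
$$

Thus $|\xi'|\le-C_2h\,dF_Q/dt$, where $C_2$ depends only on $G$. During this time $\xi$ moves by at most $C_2(R+1)h$, so $\xi-\xi_Q$ stays within $(R+C_2(R+1))h$ of $-(R_1+2)h\,e_1$. If $R_1$ is large in terms of $R$ and $C_2$, the inequality $\nu\cdot e_1<-\frac34$ persists. Consequently the ball $\{F_Q\le1\}$ is reached.

On the boundary of this ball $h\,dF_Q/dt\le\frac54-c\lambda<0$ for large $\lambda$. The trajectory remains in it forever.

*Step 5: the loss.* Stage $j$ contains at most $Cr_j^{1-d}$ tubes, each of volume at most $C\tau_jh^{d-1}$. There are at most $Ch^{(1-d)/2}$ traps, each of volume at most $Ch^d$. With all constants now fixed, (4.11) gives

$$
\|\nabla w\|_{L^2}^2\le Ch^2\sum_{j<J}\frac{2^{(3-d)j}}{\tau_j}+Ch^{(d+1)/2}.
$$

The sum is absent for $d=1$. It is $O(2^J)=O(h^{-1/2})$ for $d=2$, $O(J^2)$ for $d=3$, and $O(1)$ for $d\ge4$. In each case the right side is $O(\varepsilon_d(n))$. By (3.1), Young's inequality and the proof of Theorem 4.3,

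$$
L_T(v_n)\le2L_T(p_n)+C\|X\|_{L^2}^2\le C\varepsilon_d(n).\qquad ∎
$$

### Proof of Theorem 4.4

Fix $T$, write $v_n=v_{n,T}$, and let $E_n$ be the minimal value in Method 3.2. Comparison with $p_n$ gives $L_T(v_n)\le E_n\le Cn^{-2}$. For $d\le3$ this is $o(\varepsilon_d(n))$, and Theorem 4.1 gives $T$-consistency.

Steps 1–3 treat case (b), where we use the optimality conditions. Fix $\vartheta\in(0,1)$ and put $k=\lceil n^\vartheta\rceil$. We first prove $T$-consistency along any sequence of degrees for which

$$
E_n-E_{n+2k}=o(n^{-2}). \tag{4.13}
$$

*Step 1: the divergence of the error tends to zero.* Let $F_n=BB^\top\nabla(v_n-V)$, so that $\int g|F_n|^2\le Cn^{-2}$. Since the objective is quadratic and $\alpha_n$ decreases, $E_n$ is nonincreasing and

$$
\int g\,|B^\top\nabla(v_n-v_{n+2k})|^2\le E_n-E_{n+2k}.
$$

Let $\varphi_n\in\mathbb P_{n+2k}$ be bounded in $L^2(\Omega)$. The optimality condition gives

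$$
\int gF_{n+2k}\cdot\nabla\varphi_n=-\alpha_{n+2k}\int_\Omega v_{n+2k}\varphi_n\to0 .
$$

By (A.3), $\|\nabla\varphi_n\|_{L^2(\Gamma)}\le Cn$. Hence (4.13) implies

$$
\int gF_n\cdot\nabla\varphi_n\to0. \tag{4.14}
$$

Let $\mu(x)=\prod_i(1-x_i^2)^{-1/2}\ge1$, and let $\Pi_n$ be the orthogonal projection of $L^2(\Omega,\mu\,dx)$ onto $\mathbb P_{n+k}$. After the substitution $x_i=\cos t_i$ it is a rectangular Fourier partial sum. By M. Riesz's theorem it is bounded on $L^4(\mu\,dx)$, uniformly in $n$ [7].

Fix $\chi\in C_c^\infty(\mathcal G)$ and set

$$
\Delta_n=\chi\operatorname{div}F_n,\qquad\psi_n=\Pi_n(\operatorname{sign}\Delta_n).
$$

Then $\|\psi_n\|_{L^4(\Omega)}\le C$, and $\|\nabla\psi_n\|_{L^4(\Gamma)}\le Cn$ by (A.3). For a fixed polynomial $q$, (4.14) with $\varphi_n=q\psi_n$ yields

$$
\int g\,q\,F_n\cdot\nabla\psi_n\to0 .
$$

By Hölder's inequality these functionals of $q$ are uniformly bounded on $L^4(g\,dx)$, where polynomials are dense. We may therefore take $q=\chi\mu/g$. An integration by parts gives $\int\Delta_n\psi_n\,\mu\,dx\to0$.

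Moreover $\Delta_n-\Pi_n\Delta_n\to0$ in $L^2(\mu\,dx)$. Indeed, $\chi\operatorname{div}(BB^\top\nabla V)$ is a fixed continuous function. Since $\|v_n\|_{L^2(\Omega)}^2\le Cn^\sigma$, the Markov and Nikolskii inequalities bound $\operatorname{div}(BB^\top\nabla v_n)\in\mathbb P_n$ on $\Omega$ by a power of $n$. On the other hand, by Jackson's theorem, the uniform distance from $\chi$ to $\mathbb P_k$ decays faster than every power of $n$.

As $\Pi_n$ is self-adjoint,

$$
\int|\Delta_n|\,\mu\,dx=\int\Delta_n\psi_n\,\mu\,dx+o(1)\to0 .
$$

*Step 2: consistency.* Take $K$, $U$ and $e$ as in (4.3), with $v=v_n$. Since $Be=-F_n/\beta$, Step 1 shows that

$$
\Lambda_n=|e|+|e|^2+|\operatorname{div}(Be)|\to0\quad\text{in }L^1(U).
$$

For $r\le\min(\bar r,1)$, let $\tau\le T$ be the first time at which $\int_0^\tau\Lambda_n(y)\,dt=r$, and let $\tau=T$ if there is none. On $\{\tau>t\}$ the closed loop flow at time $t$ is injective, with Jacobian at least $e^{-CT-1}$ by Liouville's formula. Therefore

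$$
\int_K\int_0^\tau\Lambda_n(y)\,dt\,dy_0\le C\|\Lambda_n\|_{L^1(U)}\to0 .
$$

So the level $r$ is reached only from a subset of $K$ whose measure tends to zero. Elsewhere in $K$, (4.4) gives $\mathcal E_T\le Cr$. Since $r$ and $K$ are arbitrary, $T$-consistency follows.

*Step 3: exceptional degrees.* Let $\mathcal B_{T,\eta}$ be the set of $n$ with $|\{\mathcal E_T(\cdot,v_{n,T})>\eta\}|>\eta$. By Steps 1 and 2 there is $c>0$ such that $E_n-E_{n+2k}\ge cn^{-2}$ for all but finitely many of its elements. By monotonicity and telescoping,

$$
\sum_{N\le n<2N}\big(E_n-E_{n+2\lceil n^\vartheta\rceil}\big)\le2\lceil(2N)^\vartheta\rceil E_N\le CN^{\vartheta-2}.
$$

Hence $\#(\mathcal B_{T,\eta}\cap[1,N])=O(N^\vartheta)$ for every $\vartheta\in(0,1)$.

*Step 4: growing horizons.* In both cases let $\mathcal B_j=\mathcal B_{j,1/j}$, and choose integers $N_1<N_2<\cdots$ as follows. In case (a) the set $\mathcal B_j$ is finite, and we take $N_j$ beyond its elements. In case (b) we require

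$$
\#\big((\mathcal B_1\cup\dots\cup\mathcal B_j)\cap[1,N]\big)\le N^{1/j}\qquad\text{for }N\ge N_j .
$$

Set $T_n=j$ for $N_j\le n<N_{j+1}$ and $\mathcal N=\{n\ge N_1:\ n\in\mathcal B_{T_n}\}$. This set is empty in case (a) and has the asserted size in case (b). Outside it, $\mathcal E_{T_n}(\cdot,v_{n,T_n})\to0$ in measure. Since $\mathcal V_T(\cdot,u_V)\uparrow V$ on $\omega_0$, (4.1) follows. ∎

**Remark 4.5.** The other regression method in [11] uses a multiple of $L_\Omega(v)=\int_\Omega|B^\top\nabla(v-V)|^2$. Since $L_T\le CL_\Omega$, Theorem 4.1 also holds for this loss. So does Theorem 4.2 if $V$ is a polynomial, as one sees by using $V$ in place of $p_n$.

The two losses differ in Theorem 4.3. If $\min_{\mathbb P_n}L_\Omega=O(n^{-\vartheta})$ with $\vartheta>1$, then (A.3) and a dyadic telescoping sum give $B^\top\nabla V\in H^s_{\rm loc}(\Omega)$ for some $s>\frac12$. This is impossible if the optimal feedback jumps across a hypersurface. For such problems with $d\ge2$, the loss $L_\Omega$ cannot be $o(\varepsilon_d(n))$. This does not prove that its minimizers fail to converge.

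## 5. Obstacle problem

We first give a general criterion for Hypothesis 3.1. Its proof follows the classical analysis of conjugate points; see [2, 3].

**Proposition 5.1.** *Let $f$ and $\ell\ge0$ be $C^2$, with $f$ globally Lipschitz and $\inf_{|y|\ge r}\ell>0$ for all $r>0$. Assume that $V$ is locally bounded and is $C^2$ near the origin. Then, after a dilation of the state variable, Hypothesis 3.1 holds for any given bounded open $\omega$.*

*Proof.* Minimizers exist by the direct method. Let $V$ be $C^2$ on $B(0,3r)$. For $y_0$ in a bounded set, the optimal controls are bounded in $L^2$, and the total time spent outside $B(0,r)$ is bounded. By Gronwall's lemma the optimal trajectories are uniformly bounded. A dilation places those from $\omega$ in a compact subset of $\Omega$.

Each such trajectory lies in $B(0,r)$ at some uniformly bounded time $t$. Apply its control on $[0,t]$ from a nearby point $x$, and add the value of $V$ at the endpoint to the cost. This defines a $C^2$ function of $x$ which touches $V$ from above at $y_0$. The size of the neighborhood and the $C^2$ bound are uniform, so $V$ is locally semiconcave.

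For rational $t>0$ and $z\in B(0,2r)$, let $(X_t(z),P_t(z))$ be the value at time $-t$ of the solution of (A.1) through $(z,\nabla V(z))$. These maps are $C^1$ on their open domains. By the theorems of Rademacher and Sard, almost every $y_0$ is a point of differentiability of $V$ and a regular value of all the $X_t$.

For such a point choose a rational $t$ with $z_0=y^*(t;y_0)\in B(0,2r)$. Semiconcavity implies $\nabla V(x)\to\nabla V(y_0)$ as $x\to y_0$ through points of differentiability. By Lemma A.1(i), $z=y^*(t;x)$ then tends to $z_0$, and $(x,\nabla V(x))=(X_t(z),P_t(z))$. Since $X_t$ is a diffeomorphism near $z_0$, we have $\nabla V=P_t\circ X_t^{-1}$ almost everywhere near $y_0$. Hence $y_0\in\mathcal R$. ∎

The obstacle problem of [11, 12] has $d=2$, $f=0$, $B=I$ and

$$
\ell_\gamma(y)=\tfrac12|y|^2\big(1+\gamma\psi(y)\big),\qquad\gamma\ge0,
$$

where $0\le\psi\le1$ is a smooth bump supported in a closed disc that does not contain the origin. Its value function $V_\gamma$ is not differentiable for large $\gamma$ [12].

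**Corollary 5.2.** *Let $\gamma\ge0$, $T>0$, and let $\omega$ be bounded and open, with $\Omega$ a sufficiently large square. For polynomials in $\mathbb P_n$, a loss $L_T=o(n^{-3/2})$ implies $T$-consistency and a loss $O(n^{-3/2})$ does not. Unpenalized regression attains the loss $O(n^{-2})$ and converges in the sense of (4.1).*

*Proof.* We have $V_0=\frac{\sqrt\beta}2|y|^2$ and $V_0\le V_\gamma\le(1+\gamma)V_0$. The optimal trajectories for $\gamma=0$ are radial, and those starting near the origin miss the disc. Thus $V_\gamma=V_0$ near the origin. Proposition 5.1 and Theorems 4.1–4.4 apply. ∎

## 6. Conclusions

Under Hypothesis 3.1, a regression loss $o(\varepsilon_d(n))$ guarantees that a polynomial feedback is nearly optimal on a given time interval from most initial states. For fully actuated systems this order is exact. The exponent stops growing at $d=3$, although the constants depend on the dimension. Weighting the error by the optimal trajectories brings the minimal loss down to $O(n^{-2})$ even in the presence of kinks.

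The polynomials of Theorem 4.2 are not claimed to be minimizers. We do not know whether the exceptional degrees in Theorem 4.4(b) occur, or whether underactuated systems admit larger thresholds. The effect of sampling the loss also remains to be studied.

## Appendix A. Properties of optimal trajectories and of polynomials

**Lemma A.1.** *(i) Let $f,\ell\in C^2$, let $V$ be locally semiconcave, and let minimizers exist. If $V$ is differentiable at $y_0$, then the optimal trajectory $y$ is unique and $V$ is differentiable along it. With $p=\nabla V(y)$,*

$$
y'=f(y)-\beta^{-1}BB^\top p,\qquad p'=-Df(y)^\top p-\nabla\ell(y). \tag{A.1}
$$

*(ii) Under Hypothesis 3.1 the set $\mathcal G$ is open and contained in $\mathcal R$, and $b\ne0$ on $\mathcal G$. For Borel functions $\varphi\ge0$,*

$$
\int_\omega\varphi(y^*(t;y_0))\,dy_0\le e^{Ct}\int_\Gamma\varphi\,dx. \tag{A.2}
$$

*The density $g$ in (3.1) is bounded, lower semicontinuous, and positive on $\mathcal G$.*

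*Proof.* (i) Let $(y,u)$ be optimal, $t>0$, and let $q$ belong to the nonempty superdifferential $D^+V(y(t))$. Choose a smooth function which touches $V$ from above at $y(t)$ with gradient $q$. Let $I(x,\tilde u)$ be the cost of $\tilde u$ on $[0,t]$ from $x$, with this function as terminal cost. By dynamic programming, $I(x,\tilde u)-V(x)$ has a local minimum at $(y_0,u)$.

Stationarity in $\tilde u$ gives (A.1) for the adjoint state with $p(t)=q$. Stationarity in $x$ gives $p(0)=\nabla V(y_0)$. Uniqueness for (A.1) shows that $y$ is unique and that $D^+V(y(t))=\{p(t)\}$. A semiconcave function is differentiable wherever its superdifferential is a singleton [3].

(ii) By (i), $y^*(t;y_0)$ and $\nabla V(y^*(t;y_0))$ are $C^1$ in $(t,y_0)\in[0,\infty)\times\omega_0$. If $j(t)=\det D_{y_0}y^*(t;y_0)\ne0$, the inverse function theorem gives $y^*(t;y_0)\in\mathcal R$. On $\mathcal R\cap\Gamma$ semiconcavity implies

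$$
\operatorname{div}b=\operatorname{div}f-\beta^{-1}\operatorname{tr}(B^\top\nabla^2V\,B)\ge-C .
$$

By Liouville's formula $j(t)\ge e^{-Ct}$ as long as the trajectory stays in $\mathcal R$. By continuity this would also hold at a first exit time, so there is no exit.

Uniqueness for $y'=b(y)$ in $\mathcal R$ makes $y^*(t;\cdot)$ injective on $\omega_0$, and (A.2) follows by a change of variables. The identity $\ell+\frac\beta2|u_V|^2=-b\cdot\nabla V$ shows that $b\ne0$ on $\omega_0$, and hence on $\mathcal G$.

Finally, $(t,y_0)\mapsto(t,y^*(t;y_0))$ maps $[0,T]\times\omega_0$ onto a relatively open subset of $[0,T]\times\mathbb R^d$. The density $1/j$ is continuous and positive there. Extending it by zero and integrating in $t$ gives $2\beta|\omega|\,g$, and Fatou's lemma gives lower semicontinuity. ∎

**Lemma A.2.** *(i) For bounded open sets $U\Subset U_1$, $r\in\{2,4\}$ and a multi-index $\nu$,*

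$$
\|\partial^\nu q\|_{L^r(U)}\le Cn^{|\nu|}\|q\|_{L^r(U_1)}\qquad\text{for all }q\in\mathbb P_n. \tag{A.3}
$$

*(ii) There are even probability densities $\rho_n$ with $\int|z|^2\rho_n\,dz\le Cn^{-2}$ such that, for every integrable $W$ supported in $\Omega$, the function $\rho_n*W$ coincides on $\Omega$ with an element of $\mathbb P_n$.*

*Proof.* (i) Cover $\overline U$ by finitely many boxes compactly contained in $U_1$. On slightly larger nested boxes apply, one variable at a time, the Bernstein inequality $\|\sqrt{1-t^2}\,q'\|_{L^r(-1,1)}\le Cn\|q\|_{L^r(-1,1)}$ [5].

(ii) We use Jackson's kernel. Let $N=2\lfloor n/8\rfloor+1$ and

$$
k(t)=t^{-4}\sin^4\big(N\arcsin(t/2)\big),\qquad|t|\le2 .
$$

Since $N$ is odd, $k$ is an even polynomial of degree $4(N-1)\le n$. It satisfies $k\le C\min(N^4,t^{-4})$, and $k\ge cN^4$ for $|t|\le1/N$. Thus $\int k\ge cN^3$ and $\int t^2k\le CN$. Let $\rho_n$ be the normalized product $\prod_ik(z_i)$ on $[-2,2]^d$, extended by zero. Differences of points of $\Omega$ lie in this cube, which gives the last assertion. ∎
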